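# Compressive Sensing With Designed Side Information: The Low-Noise Phase Diagram for Memoryless Mixtures of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast the error of a compressive sensing system can decay with the noise variance $\sigma^2$ when the linear measurements of a side information signal are optimally designed. We consider the limit of many independent patches drawn from a finite mixture. Each component is Gaussian, or at finite relative entropy from a possibly degenerate Gaussian, and the decoder does not know the labels. For all positive measurement rates outside finitely many segments and rays, we prove that the minimum mean-squared error (MMSE) is of exact order $\sigma^{2\alpha}$. The exponent $\alpha\in[0,1]$ is rational, is constant on each of finitely many polygonal cells, and has a single-letter formula. At these rates, we thus obtain a necessary and sufficient condition for the MMSE to vanish. The cell $\alpha=1$ is described by ranks and is a linear-measurement counterpart of the Wyner–Ahlswede–Körner region. Between this cell and the error floor there can be further phases, which no fixed pair of kernels can reach. They are reached by superimposing measurements with noise-dependent gains. Every rational exponent in $(0,1)$ occurs for some Gaussian mixture. The intermediate phases disappear when the side information has the same covariance image in all classes.

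**Index Terms**—Compressive sensing with side information, projection kernel design, Gaussian mixture models (GMM), phase transitions, noise sensitivity, source coding with a helper.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from fewer linear measurements than its ambient dimension. For random signals, its limits take the form of a phase transition. Wu and Verdú [1], [2] located this transition at the information dimension for memoryless discrete-continuous sources. Above that measurement rate, the error is at most a constant times the noise variance, and designed matrices have the same threshold as Gaussian ones. A comparable picture holds for a single vector drawn from a low-rank Gaussian mixture model (GMM) [3].

Many systems also observe a second, correlated signal. Random measurements of such signals have been analyzed for joint sparsity models [4] and joint GMMs [5]. The rates needed to recover both signals have been studied for linearly correlated memoryless sources [6].

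Chen, Renna, and Rodrigues [7] discovered that designing the kernel of the second sensor can lower the threshold substantially. Designing the kernel of the first sensor does not have this effect [8]. For a single Gaussian, they obtained necessary and sufficient conditions and a design based on the generalized singular value decomposition (GSVD). For GMMs, they obtained sufficient conditions by dividing the measurements among the classes. This leaves the question:

*For a mixture source, which measurement rates allow reliable reconstruction with the best side information kernel, and how small is the resulting error?*

A small example shows that the ranks of fixed kernels cannot answer it. Let $\xi_1,\xi_2$ be independent standard Gaussians, and consider two classes.

- In the first class, the side information is $(\xi_1,0)$ and the signal is $\xi_1$.
- In the second class, the side information is $(\xi_1,\xi_2)$ and the signal is $\xi_2$.

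No fixed scalar measurement of the side information determines the signal, because its first coefficient would have to be both nonzero and zero. Yet the kernel $(\sqrt\sigma,1)$ gives an error of order $\sigma$ within each class, and the magnitude of its output reveals the class as $\sigma\to0$. The MMSE therefore vanishes.

This paper answers the question in the limit of many independent patches, for finite mixtures with arbitrary subspace geometry. Our contributions are:

- The exact order of the optimal MMSE at all positive rates outside finitely many segments and rays. The converse holds at every block length, even if both kernels are designed and the decoder knows the labels.
- A rank characterization of the rates at which the error is proportional to the noise variance.
- A design that attains the optimal order. It applies a noise-dependent filter to each patch and then a random projection across patches.
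- A case study with an arbitrarily long cascade of phases, whose exponents are all fractions in $(0,1]$ with denominator at most the number of classes.

This work differs from its closest predecessors as follows: (a) [7] treats one patch and, for GMMs, gives only sufficient conditions for the error to vanish; (b) [1], [2] have no side information; (c) [6] recovers both signals, whereas here the second sensor is only a helper, as in the discrete problem of Wyner [9] and Ahlswede and Körner [10].

Several of our tools have earlier sources. Lemma 7 is a version of a classical random matrix estimate [11], [13]. The converse in Lemma 8 is a matrix form of the conservation law for linear multiuser receivers [11], [12]. Selecting among exponentially many candidates with random measurements is standard [2], [14]. Noise-dependent gains recall the signal levels of interference channels [15] and approximate bilinear algorithms [16].

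### A. Organization

Section II defines the model. Section III states the phase diagram and its consequences. Section IV contains the case study, and Section V concludes. The Appendices contain the proofs.

### B. Notation

We write $\operatorname{Im}$, $\operatorname{Null}$, and $(\cdot)^\dagger$ for the image, null space, and pseudoinverse, and $\preceq$ for the positive semidefinite order. The principal submatrix of $W$ on an index set $\mathcal I$ is $W[\mathcal I]$, and the empty determinant is $1$. A pair *dominates* another if it is at least as large in both coordinates. We write $f\asymp g$ if $f/g$ stays between positive constants as $\sigma\to0$. The letters $z$ and $w$ denote standard Gaussian vectors, independent of all other variables.

## II. SYSTEM MODEL

A patch consists of a signal $x_1\in\mathbb R^{n_1}$, side information $x_2\in\mathbb R^{n_2}$, and a hidden label $C\in\{1,\dots,K\}$ with probabilities $p_c>0$. Given $C=c$, the vector $x=(x_1,x_2)$ has law $P_c$, mean $\mu^{(c)}$, and covariance
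$$
\Sigma^{(c)}=\begin{bmatrix}\Sigma_1^{(c)}&\Sigma_{12}^{(c)}\\ \Sigma_{21}^{(c)}&\Sigma_2^{(c)}\end{bmatrix}.
$$
We assume throughout that some $\Sigma_1^{(c)}$ is nonzero and that
$$
\Delta=\sum_c p_c\,\mathrm{KL}\big(P_c\,\|\,\mathcal N(\mu^{(c)},\Sigma^{(c)})\big)<\infty. \tag{1}
$$
Every GMM has $\Delta=0$. More generally, (1) holds when each $P_c$ has a density of finite differential entropy on an affine subspace. This covers sparse models with such amplitude distributions. It also covers finite ReLU networks driven by Gaussian inputs, with the activation pattern as the label. The subspaces need not be in general position.

We stack $N$ independent patches into $x_1^N,x_2^N$, with labels $C^N$. For rates $R=(R_1,R_2)$, the sensors take $m_i=\lfloor NR_i\rfloor$ measurements,
$$
y_i=\Phi_i x_i^N+\sigma w_i,\qquad i=1,2.
$$
The decoder knows the kernels and the source distribution. Its error per patch is
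$$
\mathrm{MMSE}_N(\sigma,\Phi_1,\Phi_2)=\frac1N\,\mathbb E\big\|x_1^N-\mathbb E[x_1^N\mid y_1,y_2]\big\|^2 .
$$
As in [7], the first kernel is random and the second is optimized under an energy constraint. We give $\Phi_1$ independent $\mathcal N(0,1/(Nn_1))$ entries and define
$$
D(R,\sigma)=\limsup_{N\to\infty}\ \mathbb E_{\Phi_1}\Big[\inf_{\operatorname{tr}(\Phi_2\Phi_2^T)\le m_2}\mathrm{MMSE}_N(\sigma,\Phi_1,\Phi_2)\Big]. \tag{2}
$$
For GMMs and $N=1$, the inner problem is the design problem of [7] with equal noise variances. Our objective is to find the order of $D(R,\sigma)$ as $\sigma\to0$.

## III. MEASUREMENT RATES AND THE DECAY OF THE MMSE

### A. The Phase Diagram

For $L\in\mathbb R^{n_2\times n_2}$ and $\nu>0$, let $W_c(L,\nu,\sigma)$ be the covariance, in class $c$, of the vector
$$
\big(x_1/\sqrt\nu,\ L(x_2+\sigma z)\big). \tag{3}
$$
The *type* $k(\mathcal I)=(k_1,k_2)$ of a set of coordinates of (3) counts its elements in the first and second blocks.

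A *layered kernel* is a finite sum
$$
L(\sigma)=\sum_{j=0}^{h}\sigma^{-j/q}L_j,\qquad L_j\in\mathbb R^{n_2\times n_2},
$$
with integers $h\ge0$ and $q\ge1$. Fix a rational $a\in[0,1]$. Every principal minor of $W_c(L(\sigma),\sigma^{2a},\sigma)$ is then a finite sum of rational powers of $\sigma$. We call $\mathcal I$ *dominant for class $c$* if its minor has the largest order as $\sigma\to0$ among all principal minors, including the empty one. Define
$$
\mathcal P_a=\operatorname{conv}\Big\{\sum_c p_c\,k(\mathcal I_c)\Big\}+\mathbb R_+^2, \tag{4}
$$
where the hull is over all layered kernels and all choices of dominant sets $\mathcal I_1,\dots,\mathcal I_K$ for that kernel.

There are finitely many types. Hence each $\mathcal P_a$ is a closed convex polygonal region, and only finitely many of these regions are distinct. We call $R$ *regular* if its coordinates are positive and it lies on none of their boundaries.

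**Theorem 1:** Consider the model of Section II. The regions $\mathcal P_a$ shrink as $a$ increases, and $\mathcal P_0=\mathbb R_+^2$. For every regular $R$, the maximum
$$
\alpha(R)=\max\{a\in\mathbb Q\cap[0,1]:R\in\mathcal P_a\}
$$
exists, and there are constants $b_1,b_2>0$ such that, for all sufficiently small $\sigma$,
$$
b_1\sigma^{2\alpha(R)}\le D(R,\sigma)\le b_2\sigma^{2\alpha(R)}. \tag{5}
$$
Moreover:

1) A lower bound of the same order holds for $\mathrm{MMSE}_N$, uniformly over all $N\ge1$ and all kernels with at most $NR_i$ rows and $\operatorname{tr}(\Phi_i\Phi_i^T)\le2NR_i$. It holds even if the decoder is given $C^N$.

2) The upper bound is attained independently of $\Phi_1$, by orthonormalizing the rows of a block-diagonal matrix. Its blocks have the form $G(I\otimes L(\sigma))$, where $G$ is a realization of a Gaussian matrix and $L$ belongs to a finite list of layered kernels.

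*Proof:* See Appendices A and B. ∎

A dominant set plays the role of a basis for the components of (3) that rise above unit noise. Its type specifies how many of those components each sensor supplies. The regions depend only on the probabilities $p_c$ and the subspaces $\operatorname{Im}\Sigma^{(c)}$. Indeed, replacing a covariance by another with the same image changes each minor by a bounded factor.

Theorem 1 also shows that designing $\Phi_1$ cannot improve the exponent. Its two extreme cases give the following conditions.

**Corollary 2:** For regular $R$, we have $D(R,\sigma)\to0$ if and only if $R\in\bigcup_{a>0}\mathcal P_a$. We have $D(R,\sigma)=O(\sigma^2)$ if and only if $R\in\mathcal P_1$.

### B. Stable Reconstruction and Fixed Kernels

The region $\mathcal P_1$ has a simpler description. For a constant matrix $L$, put
$$
s_c(L)=\operatorname{rank}(L\Sigma_2^{(c)}L^T),\qquad r_c(L)=\operatorname{rank}\operatorname{Cov}\big((x_1,Lx_2)\mid C=c\big)-s_c(L).
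$$
Let $s(L)=\sum_cp_cs_c(L)$ and $r(L)=\sum_cp_cr_c(L)$.

**Theorem 3:** For the model of Section II,
$$
\mathcal P_1=\operatorname{conv}\bigcup_L\{(R_1,R_2):R_1\ge r(L),\ R_2\ge s(L)\}. \tag{6}
$$

*Proof:* See Appendix C. ∎

The discrete helper region [9], [10] is given by $R_1\ge H(X_1\mid U)$ and $R_2\ge I(U;X_2)$. In (6), the auxiliary variable is $Lx_2$, and expected dimensions replace entropies. One matrix $L$ must serve all classes, because a linear sensor cannot adapt to the label.

**Corollary 4:** Suppose that kernels with $m_1$ and $m_2$ rows act on $N$ patches and do not depend on $\sigma$. If $\mathrm{MMSE}_N\to0$ as $\sigma\to0$, then $(m_1/N,m_2/N)\in\mathcal P_1$.

*Proof:* See Appendix C. ∎

Thus the phases with $0<\alpha<1$ are out of reach of every fixed pair of kernels, including the GSVD designs of [7].

### C. Side Information With a Common Subspace

**Theorem 5:** Suppose that all nonzero matrices among the $\Sigma_2^{(c)}$ have the same image $\mathcal A$. Then $\mathcal P_a=\mathcal P_1$ for every rational $a\in(0,1]$. Moreover, the vertices of (6) are attained by matrices whose row spaces form a nested chain in $\mathcal A$.

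*Proof:* See Appendix C. ∎

The hypothesis covers full-rank side information, scalar side information, and the absence of side information. The chain provides one ordered list of measurement vectors whose initial segments attain all vertices. For $K=1$, the region is $R_1+R_2\ge\operatorname{rank}\Sigma_1$ and $R_1\ge\operatorname{rank}\Sigma-\operatorname{rank}\Sigma_2$, in agreement with [7, Theorem 1].

## IV. CASE STUDY: RECOVERING THE LAST RETURN

Consider an idealized ranging sensor that records returns in $K$ bins. Only the last return is of interest, and the earlier ones are clutter. Specifically, the label is uniform on $\{1,\dots,K\}$, and in class $c$,
$$
x_2=(\xi_1,\dots,\xi_c,0,\dots,0),\qquad x_1=\xi_c, \tag{7}
$$
where the $\xi_j$ are independent standard Gaussians. Define
$$
\rho(a)=\frac1K\sum_{c=1}^K\lceil ca\rceil .
$$

**Theorem 6:** For the GMM (7) and rational $a\in(0,1]$, we have $(0,R_2)\in\mathcal P_a$ if and only if $R_2\ge\rho(a)$. Consequently, suppose that $R_2>1$ is not a value of $\rho$. For every sufficiently small fixed $R_1>0$,
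$$
D(R,\sigma)\asymp\sigma^{2\alpha},\qquad \alpha=\max\{a\in(0,1]:\rho(a)<R_2\}. \tag{8}
$$
As $R_2$ varies, $\alpha$ takes exactly the values in $(0,1]$ that are fractions with denominator at most $K$.

*Proof:* See Appendix D. ∎

Every rational exponent in $(0,1)$ therefore occurs for some GMM. As $R_1\to0$, reliable reconstruction needs only $R_2>\rho(1/K)=1$. Fixed kernels need a rate of at least $\rho(1)=(K+1)/2$ in this limit, which is the expected dimension of the entire side information. The advantage of noise-dependent design is thus unbounded.

For $K=2$, which is the example of Section I, the whole diagram follows. When $a>0$, the empty set is never dominant, so $\mathcal P_a$ is generated by half-integer points with $R_1+R_2\ge1$. Theorem 3 places $(1,0)$, $(1/2,1/2)$, and $(0,3/2)$ in $\mathcal P_1$. The only remaining candidate is $(0,1)$, which belongs to $\mathcal P_a$ exactly when $a\le1/2$. For positive rates, this gives:

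| Rates | Order of $D(R,\sigma)$ |
|---|---|
| $R_1+R_2<1$ | $1$ |
| $R_1+R_2>1$ and $2R_1+R_2<3/2$ | $\sigma$ |
| $R_1+R_2>1$ and $2R_1+R_2>3/2$ | $\sigma^2$ |

## V. CONCLUSION

For memoryless finite mixtures satisfying (1), we have determined the low-noise order of the MMSE with optimally captured side information at every regular rate pair. Vanishing error and error proportional to the noise variance can have different thresholds, with arbitrarily many phases between them.

We have not identified the constants in (5) or the behavior on the cell boundaries. For one patch, our results give only necessary conditions. The decoder used in the proof searches over label sequences, and efficient decoding at the optimal exponent remains open.

## APPENDIX A

In the Appendices, conditional covariances and $\operatorname{mmse}(\cdot\mid\cdot)$ refer to the GMM with parameters $p_c,\mu^{(c)},\Sigma^{(c)}$. The symbol $\mathrm{MMSE}_N$ still refers to the true source.

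For $S\succeq0$, put
$$
\varphi_\nu(S)=\operatorname{tr}\big(S(\nu I+S)^{-1}\big).
$$
This function increases with $S$ and decreases with $\nu$. If $x$ is Gaussian with covariance $S$, then $\nu\varphi_\nu(S)=\operatorname{mmse}(x\mid x+\sqrt\nu z)$. By eigenvalue interlacing, adding a positive semidefinite matrix of rank $k$ raises $\varphi_\nu$ by at most $k$. In particular, $k$ additional scalar linear observations lower $\varphi_\nu$ of a conditional covariance by at most $k$.

Write $\tilde x_2=x_2+\sigma z$. The error covariance for estimating (3) in unit white noise, in class $c$, is $W_c(I+W_c)^{-1}$. Let $d^{(c)}=(d_1^{(c)},d_2^{(c)})$ be the traces of its two diagonal blocks, and put
$$
d(L,\nu,\sigma)=\sum_cp_c\,d^{(c)}(L,\nu,\sigma).
$$
The expansion $\det(I+W)=\sum_{\mathcal I}\det W[\mathcal I]$ and Cramer's rule give
$$
d^{(c)}=\frac{\sum_{\mathcal I}k(\mathcal I)\det W_c[\mathcal I]}{\sum_{\mathcal I}\det W_c[\mathcal I]}. \tag{9}
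$$
Let $\mathcal R(\nu,\sigma)$ be the closed convex hull of all pairs that dominate $d(L,\nu,\sigma)$ for some $L$.

### A. Random Projections

**Lemma 7:** Fix $b\ge1$ and $\nu>0$. Let $(x,u)$ be jointly Gaussian, of dimension at most $bN$, with covariance of spectral norm at most $b$. Let $G$ have $m$ rows of independent standard Gaussian entries, and suppose that $m,\tau^2\in[N/b,bN]$. If $m\ge\tau^2/\nu+\varphi_\nu(\operatorname{Cov}(u))$, then
$$
\mathbb E_G\operatorname{mmse}(x\mid Gu+\tau w)\le\operatorname{mmse}(x\mid u+\sqrt\nu z)+O(\sqrt N).
$$
The implied constant depends only on $b$ and $\nu$.

*Proof:* After centering and rotating, write $u=\Lambda^{1/2}\xi$ and $x=A\xi+x'$. Here $\Lambda=\operatorname{diag}(\lambda_j)$, $\xi$ is standard Gaussian, $x'$ is independent of $\xi$, and $\|A\|^2\le b$.

Let $y=Gu+\tau w$ and $\Gamma=\operatorname{Cov}(\xi\mid y)$. Changing the signs of columns of $G$ shows that $\mathbb E\Gamma$ is diagonal. If $g_j$ is the $j$th column of $G$, then
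$$
\Gamma_{jj}=\frac1{1+\lambda_jq_j},\qquad q_j=g_j^TB_j^{-1}g_j,\qquad B_j=\tau^2I+\sum_{l\ne j}\lambda_lg_lg_l^T .
$$
The matrix $B_j$ is independent of $g_j$ and has an orthogonally invariant law. Hence $q_j$ has the law of $\|g_j\|^2/V_j$, where
$$
V_j=1/(B_j^{-1})_{11}=\tau^2+\bar g^TH_j\bar g .
$$
Here $\bar g^T$ is the first row of $G$, and $H_j$ is the covariance of $u$ given $u_j$ and all entries of $y$ except the first. Thus $H_j\preceq bI$, and $H_j$ is independent of $\bar g$.

One scalar observation changes the trace of these conditional covariances by at most $b$. Therefore $\operatorname{tr}H_j$ is within $2b$ of $\operatorname{tr}\operatorname{Cov}(u\mid y)$. By the Efron–Stein inequality over the rows of $G$, the latter trace has variance $O(N)$. Call its mean $e$. Since $\bar g^TH_j\bar g$ has conditional variance $O(N)$, we obtain $\mathbb E|V_j-\tau^2-e|=O(\sqrt N)$.

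Set $\theta=(\tau^2+e)/m\ge b^{-2}$. Since $V_j\ge N/b$, we have $\mathbb E|q_j-1/\theta|=O(N^{-1/2})$, and hence
$$
\mathbb E\Gamma_{jj}=(1+\lambda_j/\theta)^{-1}+O(N^{-1/2}). \tag{10}
$$
Multiplying by $\lambda_j$ and summing gives $e=\theta\varphi_\theta(\Lambda)+O(\sqrt N)$. Equivalently,
$$
m=\tau^2/\theta+\varphi_\theta(\Lambda)+O(\sqrt N).
$$
The function $\tau^2/\theta+\varphi_\theta(\Lambda)$ increases in $1/\theta$ with slope at least $\tau^2$. The hypothesis therefore implies $1/\theta\ge1/\nu-O(N^{-1/2})$. Substituting in (10) and evaluating $\operatorname{tr}(A\,\mathbb E\Gamma A^T)$ proves the claim. ∎

### B. Reduction to One Patch

For $Q\in\mathbb R^{m\times Nn_2}$, define
$$
f_{\nu,\sigma}(Q)=\frac1N\,\mathbb E\,\varphi_\nu\big(\operatorname{Cov}(x_1^N\mid Q\tilde x_2^N,C^N)\big).
$$
This depends only on the row space of $Q$. When the rows are orthonormal, observing $Q\tilde x_2^N$ is equivalent to observing $Qx_2^N+\sigma w$. With $v=x_1^N+\sqrt\nu z$, we also have
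$$
N\nu f_{\nu,\sigma}(Q)=\operatorname{mmse}(x_1^N\mid v,Q\tilde x_2^N,C^N).
$$

**Lemma 8:** Let $\nu,\sigma>0$.

1) For every $N$ and $Q$, the pair $(f_{\nu,\sigma}(Q),m/N)$ belongs to $\mathcal R(\nu,\sigma)$.

2) For every $L$ and $\epsilon>0$, there are $N$ and $Q=G(I_N\otimes L)$ such that this pair is dominated by $d(L,\nu,\sigma)+(\epsilon,\epsilon)$.

Consequently, $\mathcal R(\nu,\sigma)$ grows with $\nu$.

*Proof:* For 1), we may assume that $Q=[Q_1,\dots,Q_N]$ has full row rank. Consider $y=Q\tilde x_2^N+\tau w$ with $\tau>0$. Given $v$ and $C^N$, the patches are independent Gaussians. Let $T_t$ be the conditional covariance of $\tilde x_{2,t}$, which depends only on $C_t$. Put
$$
B=\tau^2I+\sum_tQ_tT_tQ_t^T,\qquad B_t=B-Q_tT_tQ_t^T,\qquad L_t=(Q_t^TB_t^{-1}Q_t)^{1/2}.
$$
As an observation of patch $t$, the vector $y$ is equivalent to $L_t\tilde x_{2,t}+z$. The error in $x_{1,t}$, given $(v,y,C^N)$, is therefore $\nu d_1^{(C_t)}(L_t,\nu,\sigma)$. Also,
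$$
d_2^{(C_t)}(L_t,\nu,\sigma)=\varphi_1(L_tT_tL_t^T)=\operatorname{tr}(B^{-1}Q_tT_tQ_t^T).
$$
These last quantities sum to $m-\tau^2\operatorname{tr}B^{-1}\le m$.

The matrix $L_t$ depends only on the labels of the other patches, so it is independent of $C_t$. Averaging over the labels shows that
$$
\Big(\frac{\operatorname{mmse}(x_1^N\mid v,y,C^N)}{N\nu},\ \frac mN\Big)\quad\text{dominates}\quad\frac1N\sum_t\mathbb E\,d(L_t,\nu,\sigma).
$$
Now let $\tau\to0$. The error is continuous there, because $\operatorname{Cov}(Q\tilde x_2^N\mid C^N)\succeq\sigma^2QQ^T\succ0$. Since $\mathcal R$ is closed, 1) follows.

For 2), take $u=(I_N\otimes L)\tilde x_2^N$, $m=\lceil N(d_2+2\epsilon/3)\rceil$, and $\tau^2=N\epsilon/3$. We have
$$
\varphi_1\big(\operatorname{Cov}(u\mid v,C^N)\big)=\sum_td_2^{(C_t)},
$$
which is at most $N(d_2+\epsilon/3)$ with probability tending to one. On this event, apply Lemma 7 conditionally on $(v,C^N)$, with its parameter $\nu$ equal to $1$. On the complement, use $\varphi_\nu\le Nn_1$. Removing the artificial noise $\tau w$ can only help, so
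$$
\mathbb E_G f_{\nu,\sigma}(G(I_N\otimes L))\le d_1+o(1).
$$
For large $N$, some realization of $G$ satisfies 2).

Finally, apply 2) at $\nu$ and 1) at $\nu'>\nu$. Since $f_{\nu',\sigma}\le f_{\nu,\sigma}$, every $d(L,\nu,\sigma)$ belongs to $\mathcal R(\nu',\sigma)$. ∎

### C. Non-Gaussian Components

**Lemma 9:** Fix the kernels, and let $S=\operatorname{Cov}(x_1^N\mid y_1,y_2,C^N)$. If $\mathbb E\varphi_\nu(S)\ge\epsilon N$ with $\epsilon>0$, then every estimator based on $(y_1,y_2,C^N)$ has, for the true source, error per patch at least
$$
2\nu\exp\big(-2(\Delta+1)/\epsilon\big).
$$

*Proof:* By (1), data processing, and the chain rule, the expected relative entropy between the true and Gaussian posteriors of $x_1^N$ is at most $N\Delta$. Under the Gaussian posterior, every point $\hat x$ and every $\eta>0$ satisfy
$$
\mathbb E\exp\big(-\|x_1^N-\hat x\|^2/(2\eta)\big)\le\det(I+S/\eta)^{-1/2}.
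$$
The Donsker–Varadhan inequality [17] therefore gives, under the true law,
$$
\frac{\mathbb E\|x_1^N-\hat x\|^2}{2\eta}\ge\frac12\mathbb E\ln\det(I+S/\eta)-N\Delta .
$$
By concavity, $\ln(1+\lambda/\eta)\ge\ln(1+\nu/\eta)\,\lambda/(\nu+\lambda)$ for $\lambda\ge0$. The right side above is thus at least $N[\frac\epsilon2\ln(1+\nu/\eta)-\Delta]$. Choose $\eta=\nu e^{-2(\Delta+1)/\epsilon}$. ∎

## APPENDIX B

We use three standard facts from real algebraic geometry [18].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $\sigma>0$ has, near zero, a convergent Puiseux expansion $\sum_{j\ge j_0}c_j\sigma^{j/q}$.

The function $d$ is rational in $(L,\nu,\sigma)$ by (9). Carathéodory's theorem then shows that the family $\mathcal R(\nu,\sigma)$ is semialgebraic.

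### A. The Low-Noise Limit

Fix a rational $a\in[0,1]$. For a layered kernel and $M>0$, formula (9) shows that
$$
\lim_{\sigma\to0}d(L(\sigma),M\sigma^{2a},\sigma) \tag{11}
$$
exists. Let $\mathcal K_a$ be the set of pairs that dominate a finite convex combination of such limits.

**Lemma 10:** The following statements hold.

1) $\mathcal P_a$ is the closure of $\mathcal K_a$.

2) If $R$ is interior to $\mathcal P_a$, there are finitely many layered kernels $L_i$ and constants $M_i$ such that $R$ dominates a fixed convex combination of the points $d(L_i(\sigma),M_i\sigma^{2a},\sigma)$ for all small $\sigma$. In particular, $R\in\mathcal R(M\sigma^{2a},\sigma)$ for $M\ge\max_iM_i$.

3) If there is $M$ such that $R\in\mathcal R(M\sigma^{2a},\sigma)$ for all small $\sigma$, then $R\in\mathcal P_a$.

*Proof:* Replacing $(L,\nu)$ by $(\beta L,M\nu)$ multiplies a minor of type $k$ by $M^{-k_1}\beta^{2k_2}$. By (9), the limit of $d^{(c)}(\beta L(\sigma),M\sigma^{2a},\sigma)$ is an average of the dominant types. Its weights are proportional to $c_{\mathcal I}M^{-k_1}\beta^{2k_2}$, where $c_{\mathcal I}>0$ is the leading coefficient of the minor. Hence $\mathcal K_a\subseteq\mathcal P_a$.

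For $\lambda\in\mathbb R_+^2$, choose $M=e^{t\lambda_1}$ and $\beta^2=e^{-t\lambda_2}$. As $t\to\infty$, the weights in every class concentrate on the dominant types that minimize $\lambda\cdot k$. Thus $\mathcal K_a$ and $\mathcal P_a$ have the same infimum in every direction $\lambda\in\mathbb R_+^2$. Both sets are convex and closed under increasing a coordinate, which proves 1).

An interior point of $\mathcal P_a$ is interior to $\mathcal K_a$, so it strictly dominates a finite convex combination of limits (11). Together with Lemma 8, this proves 2).

For 3), fix $\lambda\in\mathbb R_+^2$. For all small $\sigma$, some $L$ satisfies
$$
\lambda\cdot d(L,M\sigma^{2a},\sigma)<\lambda\cdot R+\sigma .
$$
Choose $L=L(\sigma)$ semialgebraically. Deleting the positive powers from its Puiseux expansion leaves a layered kernel and changes $L(\sigma)$ by $o(1)$.

This deletion changes $d$ by $o(1)$. To see this, factor $\Sigma^{(c)}$ so that $(x_1,x_2)=(A_1\xi,A_2\xi)$ after centering, with $\xi$ standard Gaussian. Then
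$$
W_c=FF^T,\qquad F=\begin{bmatrix}A_1/\sqrt\nu&0\\ LA_2&\sigma L\end{bmatrix},
$$
and $F$ changes by $o(1)$. The map $F\mapsto(I+FF^T)^{-1}$ is $1$-Lipschitz in spectral norm, by the resolvent identity and the bound $\|(I+FF^T)^{-1}F\|\le1/2$.

We have therefore found a limit (11) whose inner product with $\lambda$ is at most $\lambda\cdot R$. Since $\lambda$ was arbitrary, $R\in\mathcal P_a$. ∎

### B. Proof of Theorem 1: The Exponent

For positive $R$, define
$$
\nu(R,\sigma)=\inf\{\nu\ge\sigma^2:R\in\mathcal R(\nu,\sigma)\}.
$$
Taking $L=0$ shows that this function is bounded as $\sigma\to0$. It is semialgebraic, so
$$
\nu(R,\sigma)\asymp\sigma^{2a_R}
$$
for some rational $a_R\in[0,1]$. Lemmas 8 and 10 give
$$
R\in\operatorname{int}\mathcal P_a\ \Longrightarrow\ a_R\ge a\ \Longrightarrow\ R\in\mathcal P_a .
$$
Taking closures shows that the regions are nested. For $a=0$ and $L=0$, the empty set is dominant, so $\mathcal P_0=\mathbb R_+^2$.

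If $R$ is regular, the two implications identify $a_R$ with $\alpha(R)$. Since there are finitely many regions, $\alpha$ is constant near $R$. In the next two subsections, we write $a=\alpha(R)$.

### C. Proof of Theorem 1: The Upper Bound

Choose $\epsilon>0$ such that $(R_1-4\epsilon,R_2-\epsilon)$ is interior to $\mathcal P_a$. Apply Lemma 10(2) to this pair. Take a constant $M\ge\max\{n_1/\epsilon,\max_iM_i\}$, fix a small $\sigma$, and put $\nu=M\sigma^{2a}$.

Apply Lemma 8(2) to each $L_i(\sigma)$, and combine the resulting matrices block-diagonally in suitable rational proportions. This gives $N_0$ and a matrix $Q_0$ with at most $N_0R_2$ rows such that
$$
f_{\nu,\sigma}(Q_0)<R_1-3\epsilon .
$$
Orthonormalize its rows. Form $\Phi_2$ from $\lfloor N/N_0\rfloor$ diagonal copies, padding with zeros. This kernel satisfies the constraint in (2). By the law of large numbers,
$$
\varphi_\nu\big(\operatorname{Cov}(x_1^N\mid y_2,C^N)\big)\le N(R_1-3\epsilon)
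$$
with probability tending to one.

*Known labels.* Use the first $\lfloor N(R_1-\epsilon)\rfloor$ rows of $\Phi_1$. After rescaling, they have standard Gaussian entries and noise variance $\tau^2=Nn_1\sigma^2$, with $\tau^2/\nu\le\epsilon N$. Apply Lemma 7 conditionally on $(y_2,C^N)$, with $u=x=x_1^N$. The Gaussian conditional mean given these rows, $y_2$, and the labels has error per patch at most $\nu R_1+o(1)$.

For each label sequence $\mathbf c$, denote this estimate by $\hat x(\mathbf c)$. It is affine in the measurements. At $\mathbf c=C^N$, its mean-squared error therefore depends only on the means and covariances of the components, and the same bound holds for the true source.

*Unknown labels.* The remaining $m'\ge\epsilon N/2$ rows give $y'=\Phi'x_1^N+\sigma w'$. Select the sequence $\hat{\mathbf c}$ that minimizes $\|y'-\Phi'\hat x(\mathbf c)\|^2$. Conditionally on everything except $(\Phi',w')$, this residual has the law of $V(\mathbf c)\chi^2_{m'}/n_1$, where
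$$
V(\mathbf c)=\|x_1^N-\hat x(\mathbf c)\|^2/N+n_1\sigma^2 .
$$
Set $\kappa=e(2K)^{4/\epsilon}$. The Chernoff bound gives
$$
\mathbb P(\chi^2_{m'}\le m'/\kappa)\le(e/\kappa)^{m'/2}\le(2K)^{-N}.
$$
With probability tending to one, all $K^N$ of these chi-squared variables exceed $m'/\kappa$, and the one belonging to $C^N$ is at most $2m'$. On that event,
$$
V(\hat{\mathbf c})\le2\kappa V(C^N).
$$

Finally, project $\hat x(\hat{\mathbf c})$ onto the ball of radius $b\sqrt N$, where $b^2>\mathbb E\|x_1\|^2$. With probability tending to one, this ball contains $x_1^N$, and the projection does not increase the error. On the exceptional events, the error per patch is at most $2b^2+2\|x_1^N\|^2/N$, which is uniformly integrable. Hence
$$
D(R,\sigma)\le2\kappa(R_1M\sigma^{2a}+n_1\sigma^2).
$$
Neither $\kappa$ nor $M$ depends on $\sigma$, which proves the upper bound.

### D. Proof of Theorem 1: The Lower Bound

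Fix any $N$ and any kernels as in statement 1). By Lemma 9, it suffices to show that $\mathbb E\varphi_\nu(S)\ge\epsilon N$, where $\epsilon>0$ and $\nu\asymp\sigma^{2a}$ do not depend on $N$ or the kernels.

*Case $a<1$.* Choose $\epsilon$ so that $R'=(R_1+2\epsilon,R_2)$ is regular with the same exponent. Put $\gamma^2=2R_2/\epsilon$ and $\sigma'=\sigma/\gamma$.

At most $\epsilon N$ singular values of $\Phi_2$ exceed $\gamma$. Let the rows of $Q$ be its right singular vectors with nonzero singular values. Then $y_2$ can be simulated from $Qx_2^N+\sigma'w$ and at most $\epsilon N$ noiseless scalar measurements. Since $y_1$ has at most $NR_1$ entries,
$$
\mathbb E\varphi_\nu(S)\ge N\big(f_{\nu,\sigma'}(Q)-R_1-\epsilon\big).
$$
Take $\nu=\nu(R',\sigma')/2\asymp\sigma^{2a}$. Since $a<1$, we have $\nu\ge(\sigma')^2$ for small $\sigma$, and so $R'\notin\mathcal R(\nu,\sigma')$. Lemma 8(1) now forces $f_{\nu,\sigma'}(Q)>R_1+2\epsilon$, as required.

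*Case $a=1$.* Define $\epsilon>0$ by
$$
2\epsilon=\sum_cp_c\,\varphi_1\big(\Sigma_1^{(c)}/(1+\|\Sigma^{(c)}\|)\big).
$$
Put $\gamma^2=2(R_1+R_2)/\epsilon$ and $\nu=\sigma^2/\gamma^2$. By the same singular value argument, $(y_1,y_2)$ can be simulated from $(x_1^N,x_2^N)+\sqrt\nu z$ and at most $\epsilon N$ noiseless scalar measurements. For $\nu\le1$,
$$
\operatorname{Cov}(x\mid x+\sqrt\nu z,C=c)\succeq\nu\Sigma^{(c)}/(1+\|\Sigma^{(c)}\|).
$$
Therefore $\mathbb E\varphi_\nu(S)\ge2\epsilon N-\epsilon N$.

This proves statement 1). The random kernel $\Phi_1$ meets the required trace bound with probability at least $1/2$, so the lower bound in (5) follows. ∎

## APPENDIX C

### A. Proof of Theorem 3

Call the right side of (6) $\mathcal W$. For $L(\sigma)=L/\sigma$ and $a=1$,
$$
W_c=\sigma^{-2}\operatorname{Cov}\big((x_1,Lx_2)\mid C=c\big)+O(1).
$$
Every principal minor is thus $O(\sigma^{-2(r_c+s_c)})$. This order is attained by choosing $s_c$ linearly independent coordinates of $Lx_2$ and completing them to a basis with $r_c$ coordinates of $x_1$. Hence $\mathcal W\subseteq\mathcal P_1$.

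For the converse, Lemma 10(1) reduces the task to showing that every limit (11) belongs to $\mathcal W$. Put $\nu=M\sigma^{2a}$ and
$$
J=L^T(I+\sigma^2LL^T)^{-1}L .
$$
Then $J\preceq\sigma^{-2}I$ and $J\preceq L^TL$. With $A_1,A_2$ as in the proof of Lemma 10, let
$$
T=A_1^TA_1+\nu A_2^TJA_2 .
$$
The Gaussian posterior formula and the monotonicity of $\varphi_\nu$ give
$$
d_1^{(c)}=\operatorname{tr}\big(A_1(\nu I+T)^{-1}A_1^T\big),\qquad d_1^{(c)}+d_2^{(c)}\ge\varphi_\nu(T). \tag{12}
$$

For $a=1$, the matrix $\nu J$ is bounded. Pass to a subsequence on which it converges, and write the limit as $L_*^TL_*$. Two properties then hold in every class:

(i) At least $r_c(L_*)+s_c(L_*)$ eigenvalues of $T$ stay bounded away from zero.

(ii) There are matrices $U_\sigma$ with orthonormal columns, converging to a basis of $\operatorname{Null}(L_*A_2)$, such that $\nu U_\sigma^TA_2^TJA_2U_\sigma\to0$.

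Here $U_\sigma$ can be taken constant. By (i) and (12), the limit satisfies $d_1+d_2\ge r(L_*)+s(L_*)$.

For positive definite $H$ and $U^TU=I$, we have $H^{-1}\succeq U(U^THU)^{-1}U^T$. Using this in (12), property (ii) gives
$$
d_1^{(c)}\ge\varphi_{\delta_\sigma}(U_\sigma^TA_1^TA_1U_\sigma)
$$
for some $\delta_\sigma\to0$. The rank of $A_1$ on $\operatorname{Null}(L_*A_2)$ is $r_c(L_*)$. Thus the limit also satisfies $d_1\ge r(L_*)$.

Write $r=r(L_*)$, $s=s(L_*)$, and $r_0=r(0)$, so that $r\le r_0\le r+s$. If $d_1\ge r_0$, then $d$ dominates $(r_0,0)$. Otherwise $d_1=(1-t)r+tr_0$ for some $t\in[0,1)$, and
$$
d_2\ge s-t(r_0-r)\ge(1-t)s .
$$
In either case $d\in\mathcal W$. ∎

### B. Proof of Corollary 4

The covariance of $x_1^N$ given the noiseless measurements must vanish for every label sequence. Otherwise Lemma 9, with $\nu=1$, would give an error floor.

Let $Q$ be an orthonormal basis of the row space of $\Phi_2$. Then $S_0=\operatorname{Cov}(x_1^N\mid Qx_2^N,C^N)$ has rank at most $m_1$. Applying the noiseless estimator to noisy data gives
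$$
\operatorname{Cov}(x_1^N\mid Q\tilde x_2^N,C^N)\preceq S_0+b\sigma^2I
$$
for a constant $b$. Hence $f_{M\sigma^2,\sigma}(Q)\le m_1/N+n_1b/M$. Apply Lemmas 8(1) and 10(3), and let $M\to\infty$. ∎

### C. Proof of Theorem 5

Let $a>0$, so that $\nu\to0$. Let $\Pi$ be the orthogonal projector onto $\mathcal A$. In (12), we may replace $J$ by $\Pi J\Pi$.

Along a subsequence, each eigenvalue of $\nu\Pi J\Pi$ either tends to zero or stays above some $\delta>0$. Let $P_\sigma$ project onto the eigenvectors of the second kind, and pass to a further subsequence on which $P_\sigma\to L_*$.

Property (i) follows from $\nu\Pi J\Pi\succeq\delta P_\sigma$. For (ii), take $U_\sigma$ to span $\operatorname{Null}(P_\sigma A_2)$. Either $A_2=0$, or $\operatorname{Im}A_2=\mathcal A$ contains the images of $P_\sigma$ and $L_*$. In both cases, $P_\sigma A_2$ has the same rank as $L_*A_2$, so the null spaces converge. The rest of the proof of Theorem 3 gives $\mathcal P_a\subseteq\mathcal W=\mathcal P_1$.

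For the second assertion, we may take the row space $\mathcal V$ of $L$ inside $\mathcal A$. Put
$$
\mathcal N_c=\operatorname{Null}\big(\Sigma_2^{(c)}-\Sigma_{21}^{(c)}(\Sigma_1^{(c)})^\dagger\Sigma_{12}^{(c)}\big),\qquad g(\mathcal V)=\sum_{c:\,\Sigma_2^{(c)}\ne0}p_c\dim(\mathcal V\cap\mathcal N_c).
$$
The Schur complement rank formula gives $r(L)=r(0)-g(\mathcal V)$, while $s(L)$ is a fixed multiple of $\dim\mathcal V$. Each vertex of (6) therefore comes from a maximizer of $g(\mathcal V)-\lambda\dim\mathcal V$, with distinct values of $\lambda>0$ for distinct vertices.

We now use the supermodularity argument behind the Harder–Narasimhan filtration [19]. Let $\mathcal V,\mathcal V'$ be maximizers for $\lambda>\lambda'$, and put
$$
j=\dim\mathcal V-\dim(\mathcal V\cap\mathcal V')=\dim(\mathcal V+\mathcal V')-\dim\mathcal V'.
$$
Optimality and the supermodularity of $g$ give
$$
\lambda j\le g(\mathcal V)-g(\mathcal V\cap\mathcal V')\le g(\mathcal V+\mathcal V')-g(\mathcal V')\le\lambda'j .
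$$
Thus $j=0$ and $\mathcal V\subseteq\mathcal V'$. ∎

## APPENDIX D

### A. Proof of Theorem 6: Sufficiency

We use the converse of the interlacing theorem [20, Sec. 4.3]. If a real symmetric matrix $B$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_K'\ge\lambda_K$, then some real vector $\ell$ gives $B+\ell\ell^T$ the eigenvalues $\lambda_i'$.

For $0\le c\le K$ and $1\le i\le K$, put
$$
t_{c,i}=\min\{1,\max\{0,ca-i+1\}\}.
$$
Since $a\le1$, we have $t_{c,i}\ge t_{c-1,i}\ge t_{c,i+1}$. For each $\sigma<1$, there are therefore vectors $\ell_c$ such that $B_0=I$ and $B_c=B_{c-1}+\ell_c\ell_c^T$ has eigenvalues $\sigma^{-2t_{c,i}}$.

Let $L=[\ell_1,\dots,\ell_K]$. Because $\det B_c=\sigma^{-2ca}$, the construction satisfies
$$
\ell_c^TB_{c-1}^{-1}\ell_c=\sigma^{-2a}-1,\qquad\operatorname{rank}(B_c-I)=\lceil ca\rceil,\qquad\sigma^2LL^T\preceq I .
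$$
Use the matrix $\beta L$ with $0<\beta\le1$, and take $\nu=M\sigma^{2a}$. In class $c$, the observation $\beta L\tilde x_2+z$ equals $\beta\ell_c\xi_c$ plus independent noise of covariance at most $2B_{c-1}$. Consequently,
$$
d_1^{(c)}\le\frac{2}{M\beta^2(1-\sigma^{2a})},\qquad d_2^{(c)}\le\varphi_1\big(\beta^2(B_c-I)+\beta^2I\big)\le\lceil ca\rceil+K\beta^2 .
$$
Choose $\beta$ small and then $M$ large. Lemma 10(3) gives $(\epsilon,\rho(a)+\epsilon)\in\mathcal P_a$ for every $\epsilon>0$. Since $\mathcal P_a$ is closed, it contains $(0,\rho(a))$.

### B. Proof of Theorem 6: Necessity

Suppose that $(0,R_2)\in\mathcal P_a$. By (4), some layered kernel has dominant sets of types $(0,k_c)$ with $K^{-1}\sum_ck_c\le R_2$. Denote its columns by $\ell_j$, and put
$$
V_c=\sigma^2LL^T+\sum_{j\le c}\ell_j\ell_j^T,\qquad 0\le c\le K .
$$
For $c\ge1$, this is the second diagonal block of $W_c$.

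Let $e_k(V)$ be the sum of the principal minors of $V$ of size $k$. It is an elementary symmetric function of the eigenvalues, so it is monotone on positive semidefinite matrices. Dominance gives
$$
\det(I+W_c)\asymp e_{k_c}(V_c)\asymp\det(I+V_c). \tag{13}
$$
In class $c$, the variance of $\xi_c$ given $L\tilde x_2+z$ is $\det(I+V_{c-1})/\det(I+V_c)$. Taking a Schur complement therefore yields
$$
\det(I+W_c)=\det(I+V_c)+\sigma^{-2a}\det(I+V_{c-1}).
$$
Combining this with (13) and iterating gives, for some $b>0$,
$$
\det(I+V_c)\ge b\,\sigma^{-2ca}\det(I+V_0).
$$
On the other hand, $V_c\preceq(1+\sigma^{-2})V_0$, so
$$
e_{k_c}(V_c)\le(1+\sigma^{-2})^{k_c}\det(I+V_0).
$$
By (13), these two bounds force $k_c\ge ca$. Since $k_c$ is an integer, $R_2\ge\rho(a)$.

Finally, suppose that $R_2>1$ is not a value of $\rho$. For all sufficiently small $R_1>0$, the pair $R$ is interior to every $\mathcal P_a$ with $\rho(a)<R_2$ and outside all the others. Theorem 1 then gives (8). The function $\rho$ is left-continuous and piecewise constant, and it jumps exactly at the fractions with denominator at most $K$. This proves the last assertion. ∎
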